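\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\bm{q}}
\newcommand{\h}{\bm{h}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\qmq}[1]{\quad\mbox{#1}\quad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{\bf\Large A first order proof of consistency and asymptotic normality
for least squares in a diffusion model of transdermal alcohol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\footnotetext{Key words and phrases: nonlinear least squares, diffusion model,
blood alcohol, integration by parts, asymptotic normality}

\begin{abstract}
We give a short proof of the theorem of Allayioti, Bartroff, Goldstein, Liu,
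Luczak and Rosen on the existence, consistency and asymptotic normality of the
least squares estimator in a diffusion model for skin alcohol measurements. One
integration by parts in time bounds the noise in the estimating equation, at
all parameter values near the true one, by a single random variable whose
second moment is immediate. The proof differentiates the model only once in its
parameter, and uses no Hessian, fixed point theorem or uniform law of large
numbers. It also yields a mean squared error bound.
\end{abstract}

\section{Introduction and background}

The goal of this note is to simplify the large sample theory for calibrating a
biosensor that records transdermal alcohol concentration (TAC). Such a sensor
responds to a delayed and smoothed version of the wearer's blood or breath
alcohol concentration (BrAC). The smoothing depends on a parameter that differs
between wearers, and that is estimated from drinking episodes in which both
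quantities are measured.

Diffusion equations have been used to describe this smoothing by, among others,
\citet{Sirlanci18}. \citet{ABGLLR} put the calibration step on a statistical
footing. Their main result, Theorem~3.1 there, states that the least squares
estimating equation has a consistent sequence of solutions, that every such
sequence is asymptotically normal, and that the mean squared residual is
consistent for the error variance. Its proof passes through four auxiliary
theorems and five lemmas. The estimating function is expanded to second order,
a root is found by Brouwer's theorem as in \citet{Aitchison58}, and derivatives
of the matrix exponential are bounded through an identity of \citet{Najfeld95}.

Here we prove the same theorem from the fact that the model is a convolution.
After an integration by parts, each mean response is the integral of a common
kernel, which carries the parameter, against a bounded weight, which does not.
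The errors can then be averaged against the weights before any parameter value
is chosen. As a result uniformity in the parameter is automatic, and the
estimating function never has to be differentiated. Existence and consistency
follow from one inequality, and normality from one matrix inversion.

Sections~\ref{sec:model} and~\ref{sec:ls} recall the model and the estimator.
Section~\ref{sec:gen} treats any regression function of the form just
described. In Section~\ref{sec:app} we state the theorem of \citet{ABGLLR} as
Theorem~\ref{thm:main}, and prove it by putting the diffusion model in that
form.

\subsection{Diffusion model}\label{sec:model}

Fix matrices $D,E\in\R^{k\times k}$ and vectors $C^\top,F\in\R^k$. In the
application they come from discretizing depth in the skin, but here they are
arbitrary. For $\q$ in $\mathcal{Q}=\{(q_1,q_2)\in\R^2:q_2>0\}$, the TAC at
time $t$ produced by an integrable BrAC curve $\mu$ is
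\begin{equation}\label{eq:model}
f_\mu(t;\q)=\int_0^t Ce^{A(t-s)}B\,\mu(s)\,ds,
\qquad A=q_1D+E,\quad B=q_2F.
\end{equation}

\subsection{Nonlinear least squares estimation}\label{sec:ls}

Experiment $\ell=1,2,\ldots$ consists of $n$ drinking episodes. Episode $i$ has
a known BrAC curve $\mu_i$ on $[0,T_i]$, and provides the $m_i$ observations
\begin{equation}\label{eq:data}
y_{ij}=f_{ij}(\q_0)+\epsilon_{ij}
\qmq{where} f_{ij}(\q)=f_{\mu_i}(t_{ij};\q),\quad t_{ij}\in[0,T_i].
\end{equation}
The true parameter $\q_0\in\mathcal{Q}$ is fixed, while the design and the
errors may change with $\ell$. Write $m=\sum_{i=1}^n m_i$, and let $\partial$
denote the gradient in the parameter, a column vector. The estimating equation
is $\U_\ell(\q)=\bm{0}$, where
\begin{equation}\label{eq:U}
\U_\ell=\partial J_\ell \qmq{and}
J_\ell(\q)=\frac{1}{2m}\sum_{i,j}\bigl(f_{ij}(\q)-y_{ij}\bigr)^2 .
\end{equation}
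As in Theorem~2.1 of \citet{ABGLLR}, $\widehat{\q}_\ell$ is called a
\emph{consistent sequence of solutions} when $\widehat{\q}_\ell\to_p\q_0$ and
$P(\U_\ell(\widehat{\q}_\ell)=\bm{0})\to1$. We also set
\begin{equation}\label{eq:Gamma}
\Gamma_\ell=\frac1m\sum_{i,j}\partial f_{ij}(\q_0)\,\partial f_{ij}(\q_0)^\top .
\end{equation}
This is their matrix $\Gamma_\ell$, with the integrals over the empirical
measures of the sampling times written out as sums.

\section{Least squares with a common kernel: Existence, consistency, and
limiting distribution}\label{sec:gen}

The usual short proofs of results of this type descend from \citet{Cramer46},
and are reviewed by \citet{Jacod18}. They obtain a root from a fixed point
theorem, as in \citet{Kuchibhotla18}, or from an extremum over a small ball, as
in \citet[Section~6.5]{Lehmann98}. Either way they differentiate the estimating
function. For least squares this produces a random Hessian, in which the errors
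multiply second derivatives of the regression function. One must show that it
converges, and then control it over a whole neighborhood by third derivatives
or by a uniform law of large numbers. The treatments of nonlinear regression by
\citet{Jennrich69} and \citet{Wu81} use second derivatives and uniform laws,
and that of \citet{Pollard06} uses empirical process theory. These steps are
absent below: the matrix function that takes the place of the Hessian does not
involve the errors at all.

The closest precedents we know for our approach lie outside regression.
\citet{Birch64} needs only one derivative in multinomial models, where the data
enter through a fixed vector of cell frequencies; the function $Z$ in
\eqref{eq:N} plays the role of the deviation of that vector from its mean.
Integrating by parts, so that the randomness sits in one cumulative quantity,
is familiar from the study of $M$-estimators as functionals of the empirical
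distribution function, see \citet{Boos80}. Minimizing over a ball is the
classical device mentioned above. Our contribution is to note that the
convolution in \eqref{eq:model} allows these ideas to be used for arbitrary
inputs bounded in $L^1$ and arbitrary sampling times.

\subsection{Set up and summary of results}

Let $\Theta\subset\R^p$ be open, and suppose that experiment $\ell$ yields
\[
y_a=f_a(\bt_0)+\epsilon_a,\qquad a=1,\ldots,m,
\]
where $\bt_0\in\Theta$ and the $f_a$ are non-random differentiable functions on
$\Theta$. Define $J_\ell$, $\U_\ell$ and $\Gamma_\ell$ by \eqref{eq:U} and
\eqref{eq:Gamma}, with the index $a$ in place of $(i,j)$. The symbol
$\|\cdot\|$ stands for the Euclidean norm and the associated operator norm.
Throughout this section $m\to\infty$ as $\ell\to\infty$, the errors are
uncorrelated with mean zero and variance $\sigma^2$, and the following
assumption is in force.

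\begin{assumption}\label{ass:kernel}
There are an open ball $\Theta_0\subset\Theta$ centered at $\bt_0$, an interval
$I$ of length $|I|\in(0,\infty)$ and a function $\kappa$ on $I\times\Theta_0$,
none depending on $\ell$, and non-random measurable functions $w_a$ on $I$,
such that for all $\bt\in\Theta_0$
\begin{equation}\label{eq:rep}
f_a(\bt)=\int_I\kappa(u;\bt)\,w_a(u)\,du \qmq{and} |w_a|\le 1/|I|.
\end{equation}
The kernel $\kappa$ is integrable in $u$ and continuously differentiable in
$\bt$, with $\|\partial\kappa\|\le L$ for a constant $L>0$, and
\[
\omega(r)=\sup_{u\in I,\ \bt\in\Theta_0,\ \|\bt-\bt_0\|\le r}
\|\partial\kappa(u;\bt)-\partial\kappa(u;\bt_0)\|\to0
\qmq{as} r\to0.
\]
\end{assumption}

We measure the noise by the single random variable
\begin{equation}\label{eq:N}
N=\int_I|Z(u)|\,du \qmq{where} Z(u)=\frac1m\sum_{a=1}^m\epsilon_aw_a(u).
\end{equation}
Lemma~\ref{lem:key} shows that $N$ is of order $m^{-1/2}$ and controls the
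random part of $\U_\ell$ on all of $\Theta_0$. Theorem~\ref{thm:cons} deduces
existence and consistency, and Theorem~\ref{thm:norm} the limiting
distribution.

Besides elementary probability, we use two standard facts.
\begin{itemize}
\item \emph{Measurable minimizers} \citep[Lemma~2]{Jennrich69}. A function that
is measurable in the data, and continuous in a parameter ranging over a compact
subset of $\R^p$, has a minimizer that is measurable in the data.
\item \emph{The Lindeberg--Feller theorem} \citep[Proposition~2.27]{Vaart98}.
For each $\ell$ let $\bm{X}_1,\ldots,\bm{X}_m$ be independent mean zero
vectors. If $\sum_a{\rm Var}(\bm{X}_a)\to\Sigma$, and
$\sum_a\E[\|\bm{X}_a\|^2\bm{1}(\|\bm{X}_a\|>\eta)]\to0$ for all $\eta>0$, then
$\sum_a\bm{X}_a\to_d\mathcal{N}(\bm{0},\Sigma)$.
\end{itemize}

\subsection{Consistency and asymptotic normality}

For $\bt=\bt_0+\h\in\Theta_0$ define
\[
G(\bt)=\frac1m\sum_{a=1}^m\int_0^1\partial f_a(\bt)\,
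\partial f_a(\bt_0+s\h)^\top ds
\qmq{and}
\bxi(\bt)=\frac1m\sum_{a=1}^m\epsilon_a\,\partial f_a(\bt).
\]

\begin{lemma}\label{lem:key}
We have $\E N^2\le\sigma^2/m$, and for all $\bt=\bt_0+\h\in\Theta_0$,
\begin{equation}\label{eq:identity}
\U_\ell(\bt)=G(\bt)\h-\bxi(\bt),
\end{equation}
where
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|G(\bt)-\Gamma_\ell\|\le2L\,\omega(\|\h\|),\\
\|\bxi(\bt)\|\le LN \qmq{and}
\|\bxi(\bt)-\bxi(\bt_0)\|\le\omega(\|\h\|)\,N.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
As the errors are uncorrelated, $\E Z(u)^2\le\sigma^2/(m|I|^2)$. By the
Cauchy--Schwarz inequality, $\E N^2\le|I|\int_I\E Z(u)^2du\le\sigma^2/m$.

Since $\partial\kappa$ is bounded we may differentiate \eqref{eq:rep} under the
integral. This shows that $\partial f_a$ is continuous on $\Theta_0$, with
$\|\partial f_a\|\le L$ and
$\|\partial f_a(\bt_0+s\h)-\partial f_a(\bt_0)\|\le\omega(\|\h\|)$ for
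$s\in[0,1]$. Replacing the two gradients in $G(\bt)$ by their values at
$\bt_0$, one at a time, gives the first bound in \eqref{eq:bounds}. The same
differentiation yields
\[
\bxi(\bt)=\int_I\partial\kappa(u;\bt)\,Z(u)\,du,
\]
which gives the other two. For \eqref{eq:identity}, substitute
\[
f_a(\bt)-y_a=\int_0^1\partial f_a(\bt_0+s\h)^\top\h\,ds-\epsilon_a
\]
into $\U_\ell(\bt)=m^{-1}\sum_a\partial f_a(\bt)(f_a(\bt)-y_a)$.
\end{proof}

\begin{theorem}\label{thm:cons}
If $\Gamma_\ell$ converges to a positive definite matrix $\Gamma$, then
$\U_\ell(\bt)=\bm{0}$ has a consistent sequence of solutions
$\widehat{\bt}_\ell$, which may be chosen so that
$\E\|\widehat{\bt}_\ell-\bt_0\|^2=O(1/m)$.
\end{theorem}

\begin{proof}
Take $\gamma>0$ below the least eigenvalue of $\Gamma$, and $\ell$ so large
that $\gamma$ is also below that of $\Gamma_\ell$. Fix $r>0$, smaller than the
radius of $\Theta_0$, with $2L\omega(r)\le\gamma/2$. Let
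$\widehat{\bt}_\ell=\bt_0+\h$ be a measurable minimizer of $J_\ell$ over the
closed ball of radius $r$ about $\bt_0$.

The function $s\mapsto J_\ell(\bt_0+s\h)$ attains its minimum over $[0,1]$ at
$s=1$, so its derivative there is at most zero. By Lemma~\ref{lem:key},
\[
0\ge\h^\top\U_\ell(\widehat{\bt}_\ell)\ge\frac{\gamma}{2}\|\h\|^2-LN\|\h\|.
\]
Hence $\|\h\|\le2LN/\gamma$, and $\E\|\h\|^2\le4L^2\sigma^2/(\gamma^2m)\to0$.
So $\widehat{\bt}_\ell$ is consistent. In particular, with probability tending
to one it is interior to the ball, and then
$\U_\ell(\widehat{\bt}_\ell)=\bm{0}$.
\end{proof}

\begin{theorem}\label{thm:norm}
Suppose that $\Gamma_\ell$ converges to a positive definite matrix $\Gamma$,
that the errors in each experiment are independent, and that
\begin{equation}\label{eq:ui}
\rho(x)=\sup_{\ell,a}\E\bigl[\epsilon_a^2\,\bm{1}(|\epsilon_a|>x)\bigr]\to0
\qmq{as} x\to\infty.
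\end{equation}
Then every consistent sequence of solutions $\widehat{\bt}_\ell$ satisfies
\[
\sqrt m\,(\widehat{\bt}_\ell-\bt_0)\to_d
\mathcal{N}(\bm{0},\sigma^2\Gamma^{-1})
\qmq{and}
\widehat{\sigma}_\ell^2:=2J_\ell(\widehat{\bt}_\ell)\to_p\sigma^2.
\]
\end{theorem}

\begin{proof}
The vector $\sqrt m\,\bxi(\bt_0)$ is the sum of the independent mean zero
vectors $\bm{X}_a=m^{-1/2}\epsilon_a\partial f_a(\bt_0)$. Their covariances add
to $\sigma^2\Gamma_\ell$, and their Lindeberg sum is at most
$L^2\rho(\eta\sqrt m/L)\to0$. Therefore
\begin{equation}\label{eq:clt}
\sqrt m\,\bxi(\bt_0)\to_d\mathcal{N}(\bm{0},\sigma^2\Gamma).
\end{equation}
Let $\h=\widehat{\bt}_\ell-\bt_0$. We may work on the event that
$\widehat{\bt}_\ell$ is a root lying in $\Theta_0$, as its probability tends to
one. Since $\omega(\|\h\|)\to_p0$ and $\sqrt m\,N=O_p(1)$,
Lemma~\ref{lem:key} gives
\[
G(\widehat{\bt}_\ell)\to_p\Gamma \qmq{and}
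G(\widehat{\bt}_\ell)\sqrt m\,\h=\sqrt m\,\bxi(\widehat{\bt}_\ell)
=\sqrt m\,\bxi(\bt_0)+o_p(1).
\]
As $\Gamma$ is invertible, the first claim follows from \eqref{eq:clt} and
Slutsky's theorem.

For the second, let $S=(m^{-1}\sum_a\epsilon_a^2)^{1/2}$. The triangle
inequality in $\R^m$ yields
\[
|\widehat{\sigma}_\ell-S|\le\max_a|f_a(\widehat{\bt}_\ell)-f_a(\bt_0)|
\le L\|\h\|\to_p0.
\]
Finally $S^2\to_p\sigma^2$, since splitting each $\epsilon_a^2$ according to
whether $|\epsilon_a|\le x$ gives $\E|S^2-\sigma^2|\le x^2/\sqrt m+2\rho(x)$
for every $x>0$.
\end{proof}

\section{Application to the diffusion model}\label{sec:app}

We return to the model of Sections~\ref{sec:model} and~\ref{sec:ls}, and state
the main result.

\begin{theorem}[\citealp{ABGLLR}, Theorem~3.1]\label{thm:main}
In \eqref{eq:data}, let the errors be uncorrelated, with mean zero and common
variance $\sigma^2>0$. Suppose there are positive constants $T$ and $K$ such
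that $T_i\le T$ and $\|\mu_i\|_1\le K$ for every episode. Suppose also that, as
$\ell\to\infty$, $m\to\infty$ and $\Gamma_\ell$ converges to a positive
definite matrix $\Gamma$. Then $\U_\ell(\q)=\bm{0}$ has a consistent sequence
of solutions.

If moreover the errors are i.i.d., with
$\E|\epsilon_{ij}|^{2+\delta}=\tau^{2+\delta}<\infty$ for some $\delta>0$, then
every consistent sequence of solutions $\widehat{\q}_\ell$ satisfies
\[
\sqrt m\,(\widehat{\q}_\ell-\q_0)\to_d\mathcal{N}(\bm{0},\sigma^2\Gamma^{-1})
\qmq{and}
\frac1m\sum_{i,j}\bigl(y_{ij}-f_{ij}(\widehat{\q}_\ell)\bigr)^2\to_p\sigma^2.
\]
\end{theorem}

The convolution \eqref{eq:model} already resembles \eqref{eq:rep}, with weights
$\mu_i(t_{ij}-u)$, but these are bounded only in $L^1$. Integration by parts
replaces them by areas under the BrAC curve, which are bounded by $K$. In the
next lemma the boundary term is spread over an extra interval $[-1,0)$.

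\begin{lemma}\label{lem:parts}
If $T_i\le T$ and $\|\mu_i\|_1\le K$ for every episode, then the functions
$f_{ij}$ satisfy Assumption~\ref{ass:kernel}, with $I=[-1,T]$ and any open ball
$\Theta_0\subset\mathcal{Q}$ centered at $\q_0$.
\end{lemma}

\begin{proof}
With $c=K(T+1)$, let
\[
\kappa(u;\q)=
\begin{cases}
c\,CB, & -1\le u<0,\\
c\,CAe^{Au}B, & \phantom{-}0\le u\le T,
\end{cases}
\]
and
\[
w_{ij}(u)=\frac1c\int_0^{t_{ij}}\bm{1}(u\le t_{ij}-s)\,\mu_i(s)\,ds.
\]
Then $|w_{ij}|\le K/c=1/|I|$. For $v\in[0,T]$ we have
$\int_{-1}^v\kappa(u;\q)\,du=c\,Ce^{Av}B$, so by Fubini's theorem
\[
\int_I\kappa(u;\q)\,w_{ij}(u)\,du
=\frac1c\int_0^{t_{ij}}\Bigl(\int_{-1}^{t_{ij}-s}\kappa(u;\q)\,du\Bigr)
\mu_i(s)\,ds=f_{ij}(\q).
\]
Each of the two expressions defining $\kappa$ is an everywhere convergent power
series in $(u,q_1,q_2)$. Its gradient in $\q$ is therefore bounded and
uniformly continuous on the bounded set $I\times\Theta_0$. This provides $L$,
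and shows that $\omega(r)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:parts} the results of Section~\ref{sec:gen} apply, with
$a=(i,j)$ and $\bt=\q$. The first claim follows from Theorem~\ref{thm:cons}.
The remaining claims follow from Theorem~\ref{thm:norm}, since
$\rho(x)\le\tau^{2+\delta}x^{-\delta}$.
\end{proof}

\begin{remark}
The argument gives somewhat more than Theorem~\ref{thm:main} states. With
errors that are merely uncorrelated, the sequence constructed in
Theorem~\ref{thm:cons} has mean squared error $O(1/m)$, and so by Chebyshev's
inequality fails to be a root with probability $O(1/m)$. For normality the
errors need not be identically distributed. If they are, with a law not
depending on $\ell$, then \eqref{eq:ui} holds by dominated convergence, and a
finite variance suffices, as it does in \citet{Jennrich69}.
\end{remark}

\begin{remark}
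\citet{ABGLLR} also discuss random curves and sampling times. Suppose the
design is independent of the errors, that the bounds $T$ and $K$ hold almost
surely, and that $m\to\infty$ and $\Gamma_\ell\to\Gamma$ in probability, with
$\Gamma$ non-random. To prove Theorem~\ref{thm:main} we needed only three facts
about the errors: $\sqrt m\,N=O_p(1)$, \eqref{eq:clt}, and $S^2\to_p\sigma^2$.
The first follows from $\E[mN^2]\le\sigma^2$, obtained by conditioning on the
design. The other two hold conditionally on the design along any subsequence on
which $m\to\infty$ and $\Gamma_\ell\to\Gamma$ almost surely, and hence
unconditionally. The least eigenvalue of $\Gamma_\ell$ exceeds $\gamma$ with
probability tending to one, so the rest of the proof is unchanged and
Theorem~\ref{thm:main} holds for such designs as well.
\end{remark}

\end{document}
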